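# On the value of knowing the design in nonparametric regression over symmetric convex classes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study random design regression when the regression function lies in a compact, convex and symmetric class of continuous functions. The loss is the square of any seminorm that is continuous on the class, for instance the integrated squared error of a derivative. The design law is arbitrary. When it is known, we show that a local packing formula gives the minimax risk up to a factor $(\ln n)^2$, both for Gaussian noise and for the worst noise with bounded conditional variance. When it is unknown, we determine, up to logarithms, the largest factor by which the risk increases over all designs and all such losses. This factor is $1+\max_{k\le n}k\varepsilon_k^2$, where $\varepsilon_k$ is the largest margin at which the class shatters $k$ points. We also quantify the benefit of unlabelled design points.

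**AMS 2000 subject classifications:** 62G08, 62G20, 62C20.

**Keywords and phrases:** Nonparametric regression, Unknown design, Derivative estimation, Minimax risk, Metric entropy, Shattering.

## 1. Introduction

We observe $n\ge2$ i.i.d. pairs $(Y_1,X_1),\dots,(Y_n,X_n)$ such that

$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n.\tag{1.1}$$

The $X_i$ have law $\mu$ on a compact metric space $\mathcal X$, the errors $\xi_i$ are conditionally centered, and $f$ belongs to a symmetric convex class $\mathcal F\subset C(\mathcal X)$. An estimator $\hat f$ is judged by $\mathbb E\,\ell(\hat f-f)^2$, where $\ell$ is a seminorm on the span of $\mathcal F$. The choice $\ell(f)=\|f^{(m)}\|_2$ gives the mean integrated squared error (MISE) of the $m$-th derivative. Other choices give pointwise, uniform and covariate shift risks. Our question is how much is lost when $\mu$ is unknown.

For derivatives on $[0,1]$, Chesneau (2014) obtained an adaptive wavelet estimator when the design density $g$ is known. For unknown $g$ he obtained a slower rate, which depends on the smoothness of $g$, and he left adaptation open. Such a loss is sometimes avoidable: on Hölder classes, local polynomials need no smoothness of a density bounded from below (Stone (1982)). In other problems it is real (Robins and Ritov (1997), Robins *et al.* (2009)); see Aronow and Lopatto (2026) and Hou and Li (2026) for recent work on rough designs. Degenerate designs have been studied for particular classes and losses by, e.g., Gaïffas (2005), Antoniadis *et al.* (2014) and Zamolodtchikov (2026). Hirshberg and Wager (2021) showed that a regular linear functional can be estimated efficiently, without a model for the design, under a Donsker condition.

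A general answer requires a description of the minimax risk for known $\mu$. The descriptions we know of restrict either the loss or the class.

- For a linear functional, the risk is given by a modulus of continuity (Donoho (1994)).
- For the intrinsic loss, here the $\mathbb L^2(\mu)$ norm, it is given by an entropy equation (Le Cam (1973), Birgé (1983), Yang and Barron (1999), Neykov (2023)). See Li and Neykov (2026) for heavy tails.
- Pathak *et al.* (2024) treat ellipsoids with quadratic losses.
- Juditsky and Nemirovski (2020) show that polyhedral estimators are nearly minimax when the class and the dual ball of the loss are ellitopes or spectratopes.

We first suppose that $\mu$ is known. For every compact symmetric convex class and every seminorm continuous on it, we prove that the lower bound given by Fano's lemma is attained up to $(\ln n)^2$, and up to $\ln n$ for losses such as the MISE. We then suppose that $\mu$ is unknown. We compute, up to logarithms, the worst ratio between the risks with unknown and known design. It is $n^{o(1)}$ if and only if the shattering margins of $\mathcal F$ satisfy $\varepsilon_k\le k^{-1/2+o(1)}$. As an application, we recover Chesneau's adaptive rate for an unknown density that is only bounded from below.

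Section 2 introduces the quantities in our bounds. Section 3 contains the estimators and the theorems, and Section 4 the proofs. The published tools we use are stated in the Appendix.

## 2. Preliminaries

For a probability measure $\nu$ on $\mathcal X$, we write $\langle\cdot,\cdot\rangle_\nu$ and $\|\cdot\|_\nu$ for the inner product and norm of $\mathbb L^2(\nu)$. Throughout, $M\ge1$ is a uniform bound on the functions of $\mathcal F$.

### 2.1. Local packings

For an integer $k\ge1$, set

$$\mathcal F_k=\{f\in\mathcal F:\ \|f\|_\mu^2\le k/n\},\qquad \omega_k=\sup_{f_0,\dots,f_{2^k}\in\mathcal F_k}\ \min_{i\ne j}\ \ell(f_i-f_j).$$

Thus the class is localized in the design norm and packed in the loss. Let $a=1$ if $\ell$ comes from a semi-inner product, and $a=2$ otherwise. With $J=\lceil\log_2(M^2n)\rceil$, put

$$\Omega_n(\mu)=\max_{0\le j\le J}\omega_{2^j}^2,\qquad \Sigma_n(\mu)=\Big(\sum_{j=0}^J\omega_{2^j}^{2/a}\Big)^a\le(J+1)^a\,\Omega_n(\mu).\tag{2.1}$$

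### 2.2. A sub-Gaussian modulus and dictionaries

For $b>0$, let $S_b(\nu)$ be the supremum of $\mathbb E\,\ell(F)^2$ over all random elements $F$ of $\mathcal F$ such that

$$\mathbb E\exp\big(b\langle w,F\rangle_\nu^2\big)\le2\quad\text{whenever }\|w\|_\nu\le1.\tag{2.2}$$

Replacing $F$ by $F/\sqrt T$ shows that $S_{b/T}(\nu)\le T S_b(\nu)$ for $T\ge1$.

A *dictionary* for $\nu$ is a finitely supported probability $q$ on the unit ball of $\mathbb L^2(\nu)$. We set

$$\Psi_{b,q}(f)=\sum_wq(w)\exp\big(b\langle w,f\rangle_\nu^2\big),\qquad \operatorname{cost}_b(q)=\sup_{f\in\mathcal F}\frac{\ell(f)^2}{\Psi_{b,q}(f)}.$$

We denote by $q_{b,\nu}$ a dictionary whose cost is at most twice the infimum of all costs. One exists because this infimum is at least $e^{-bM^2}\sup_{\mathcal F}\ell^2$.

The choice can be made measurable in $\nu$. Take finite lists from a countable dense subset of $C(\mathcal X)$, divide each element $w$ by $\max(1,\|w\|_\nu)$, and use rational probabilities. This gives a sequence of dictionaries with the same infimal cost, each cost being weakly continuous in $\nu$. We take the first suitable one.

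### 2.3. Shattering

Let $\varepsilon_k$ be the supremum of the $\varepsilon\ge0$ for which there are $x_1,\dots,x_k\in\mathcal X$ with

$$[-\varepsilon,\varepsilon]^k\subseteq\{(f(x_1),\dots,f(x_k)):\ f\in\mathcal F\}.$$

With independent uniform signs $\zeta_i$, define

$$V_N=\max_{k\le N}k\varepsilon_k^2,\qquad \rho_N=\sup_{x\in\mathcal X^N}\ \sup_{\sum\alpha_i^2=1}\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^N\zeta_i\alpha_if(x_i)\Big|.$$

These quantities depend on neither the design nor the loss.

## 3. Results

### 3.1. Assumptions

**(A1)** $\mathcal F$ is convex, symmetric and compact for the uniform norm, and $\sup_{f\in\mathcal F}\|f\|_\infty\le M$.

**(A2)** The restriction of $\ell$ to $\mathcal F$ is continuous for the uniform norm.

**(A3)** $\mathbb E(\xi_1\mid X_1)=0$ and $\mathbb E(\xi_1^2\mid X_1)\le1$.

Any other known variance bound reduces to (A3) by rescaling. Nothing is assumed about $\mu$. Unless stated otherwise, constants depend only on $M$.

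Estimators may be randomized and take their values in $\mathcal F$. By projection, this restriction changes minimax risks by at most a constant factor. Our benchmark is

$$R_n(\mu)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\,\ell(\hat f-f)^2,$$

where $\hat f$ may depend on $\mu$, and the noise is $\mathcal N(0,1)$ and independent of the design. We write $\mathcal R(\hat f,\mu)$ for the supremum of $\mathbb E\,\ell(\hat f-f)^2$ over $f\in\mathcal F$ and over all noises satisfying (A3).

### 3.2. Estimators: when $\mu$ is known

**Coefficient estimators.** Put $v=\sqrt{1+M^2}$ and $\varsigma_t=v\sqrt{n/t}$. For a function $w$ and $t=1,\dots,n-1$, set

$$\hat c_t(w)=\frac1n\sum_{i=1}^nY_iw(X_i)\mathbf 1_{\{|Y_iw(X_i)|\le\varsigma_t\}}.$$

Let $I_t$ be the closed interval with center $\hat c_t(w)$ and radius $2v\sqrt{t/n}$, and let $I_n=[-2v,2v]$. Take the smallest $t$ for which $I_t\cap\dots\cap I_n$ is not empty, and let $\hat c(w)$ be the midpoint of this intersection.

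The truncation is that of Delyon and Juditsky (1996) and Chesneau (2014). Its analysis below follows Catoni (2012), and the intersection of intervals follows Devroye *et al.* (2016).

**Dictionary estimator.** Put $\kappa=\sqrt{32}\,v$. For a dictionary $q$ for $\nu$, define

$$Q_q(h)=\sum_wq(w)\exp\Big(\frac n{\kappa^2}\big(\hat c(w)-\langle w,h\rangle_\nu\big)^2\Big).\tag{3.1}$$

Take $\nu=\mu$ and $q=q_{n,\mu}$. Let $\hat f_1$ be the first element of a fixed dense sequence in $\mathcal F$ such that $Q_q(\hat f_1)\le2\min_{\mathcal F}Q_q$.

This is an exponentially weighted version of the polyhedral estimator of Juditsky and Nemirovski (2020). The dictionary takes the place of the functions $(-1)^m\psi_{j,k}^{(m)}/g$ in wavelet estimation of derivatives. The next theorem shows that a good dictionary always exists.

**Theorem 3.1.** *Suppose that (A1) and (A2) hold. For every design law $\mu$ and every $n\ge2$,*

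$$\frac{\Omega_n(\mu)}{96}\le R_n(\mu)\le\mathcal R(\hat f_1,\mu)\le CS_n(\mu)\le C'\Sigma_n(\mu)\le C''(\ln n)^a\,\Omega_n(\mu).$$

No logarithm is lost when the sequence $(\omega_{2^j})$ decreases geometrically away from its maximum. For example, if $\ell$ is the absolute value of a linear functional, then $\omega_1$ is the usual modulus of continuity and $\omega_k\le2^{1-k}\sqrt k\,\omega_1$. If $\ell=\|\cdot\|_\mu$, the definition of $\Omega_n$ is a form of Le Cam's entropy equation.

**Remark 3.1.** For $a=1$, the factor $\ln n$ between $\Omega_n$ and $R_n$ cannot be improved. Let $\mu$ be uniform on $\{1,\dots,n\}$, $\mathcal F=[-1,1]^n$ and $\ell(f)^2=\sum_if(i)^2/i$. Then $\Omega_n(\mu)\le20$, whereas $R_n(\mu)\ge(\ln n)/4$.

### 3.3. Estimators: when $\mu$ is unknown

We allow additional independent unlabelled points $X_{n+1},\dots,X_N$ with law $\mu$, where $N\ge n$. The case $N=n$ is model (1.1). Put $\mu_N=N^{-1}\sum_{i\le N}\delta_{X_i}$.

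Define $\hat f_2$ in the same way as $\hat f_1$, with $\nu=\mu_N$ and $q=q_{n,\mu_N}$. It uses neither a density estimator nor sample splitting.

**Theorem 3.2.** *Suppose that (A1) and (A2) hold. For every $\mu$ and all $N\ge n\ge2$,*

$$\mathcal R(\hat f_2,\mu)\le C\Big(1+\frac nN\rho_N^2\Big)S_n(\mu)\le C'\Big(1+\frac nN\rho_N^2\Big)(\ln n)^aR_n(\mu).$$

*Moreover, $\rho_N^2\le C(1+V_N)(\ln N)^3$. If $\varepsilon_k=O(k^{-\gamma})$ for some $\gamma>1/2$, then $\sup_N\rho_N<\infty$.*

To show that this is sharp, we define the *price of an unknown design*, $\Pi_{n,N}(\mathcal F)$. It is the infimum of the numbers $A\ge1$ with the following property: for each seminorm satisfying (A2), some estimator not depending on $\mu$ satisfies, under $\mathcal N(0,1)$ noise,

$$\sup_{f\in\mathcal F}\mathbb E\,\ell(\hat f-f)^2\le A\,R_n(\mu)\quad\text{for every }\mu.\tag{3.2}$$

**Theorem 3.3.** *For every class satisfying (A1) and all $N\ge n\ge2$,*

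$$\frac c{(\ln N)^2}\Big(1+\frac nNV_N\Big)\le\Pi_{n,N}(\mathcal F)\le C(\ln N)^5\Big(1+\frac nNV_N\Big).$$

*In particular, $\Pi_{n,n}(\mathcal F)=n^{o(1)}$ if and only if $\varepsilon_k\le k^{-1/2+o(1)}$.*

The lower bound uses a linear functional and finitely supported designs, both depending on $N$. Up to logarithms, linear functionals are therefore the losses most affected by ignorance of the design. A particular loss may be affected less.

**Remark 3.2.** For a ball of $B^\beta_{p,r}([0,1]^d)$ with $\beta>d/p$, the margin $\varepsilon_k$ is of order $k^{-\beta/d}$. The lower bound comes from $k$ disjoint bumps. The upper bound holds because the entropy in uniform norm at scale $t$ is $O(t^{-d/\beta})$ (Edmunds and Triebel (1996)). Hence the price is $1+nN^{-2\beta/d}$ up to logarithms.

For a second example, take the closed convex hull of the functions $\pm(u\cdot x+u_0)_+$, $|u|^2+u_0^2\le1$, on the unit ball of $\mathbb R^d$. The contraction principle gives $\rho_N\le2\sqrt2$. The price is then $O((\ln n)^2)$, uniformly in $d$.

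**Adaptive estimator.** Let $\mathcal F^{(1)}\subseteq\dots\subseteq\mathcal F^{(K)}$ be given classes. Fix $\delta\in(0,1)$ and put $T=\ln(12K/\delta)$. Let $q_j$ be the dictionary $q_{n/T,\mu_N}$ built for $\mathcal F^{(j)}$, and set

$$\mathcal C=\{h\in C(\mathcal X):\ Q_{q_j}(h)<e^T\text{ for all }j\le K\}.$$

Let $\hat f_3$ be a point of $\mathcal C$ in the smallest class that meets $\mathcal C$, and let $\hat f_3=0$ if no class does. Since $\mathcal C$ is open, this point can be taken from a fixed dense sequence of the class.

**Theorem 3.4.** *Suppose that each $\mathcal F^{(j)}$ satisfies (A1) and (A2), with the same $M$ and $\ell$, and that (A3) holds. For every $\mu$, every $j$ and every $f\in\mathcal F^{(j)}$,*

$$\mathbb E\,\ell(\hat f_3-f)^2\le C\Big(1+\frac nN\rho_N^2\Big)S_{n/T}(\mu)+4\delta\max_{\mathcal F^{(K)}}\ell^2,$$

*where $\rho_N$ and $S_{n/T}$ refer to $\mathcal F^{(j)}$.*

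**Application to derivatives.** Let $\mathcal X=[0,1]$, $N=n$, $m\ge1$ and $\ell(f)=\|f^{(m)}\|_2$. Use a wavelet basis $\{\phi_{\tau,k},\psi_{j,k}:j\ge\tau\}$ of Cohen *et al.* (1993) of class $\mathcal C^m$. Fix $L>0$. For $p\ge1$ and $s>(1/p-1/2)_+$, let $\mathcal D(s,p)$ be the set of functions $f$ in the Sobolev space $H^m([0,1])$ such that:

- $f,\dots,f^{(m-1)}$ vanish at $0$ and at $1$;
- the wavelet coefficients of $f^{(m)}$ satisfy $|c_{\tau,k}|\le L$ and $\|(d_{j,k})_k\|_{p}\le L2^{-j(s+1/2-1/p)}$ for all $j\geq\tau$.

The second condition describes a ball of $B^s_{p,\infty}$, so it covers $B^s_{p,r}$ for every $r$.

**Corollary 3.1.** *Suppose that (A3) holds and that $f\in\mathcal F=\mathcal D(s,p)$.*

1. *For every design law, the MISE of $\hat f_2^{(m)}$ is at most $C(\ln n)R_n(\mu)$.*
2. *If $\mu$ has a density $g\ge c_0>0$ and $s>(2m+1)(1/p-1/2)_+$, this MISE is at most $Cn^{-2s/(2s+2m+1)}$.*
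3. *Fix $0<s_0<s_1$ and put $p(s)=\max(1,\min(2,(2m+1)/s))$. There is an estimator, not depending on $s$, $p$, $g$ or $c_0$, whose MISE is at most $C(\ln n/n)^{2s/(2s+2m+1)}$ whenever $s\in[s_0,s_1]$, $p\ge p(s)$ and $g\ge c_0$.*

*Here $C$ may depend on the basis and on $m,L,s,p,s_0,s_1,c_0$, but not otherwise on the design.*

The third rate is that of Chesneau (2014, Theorem 3.2), where $g$ is known. Here $g$ is unknown and need not be smooth or bounded from above.

**Conclusion and perspective.** Under (A1) and (A2), and up to logarithms, local packings determine the minimax risk for a known design, and shattering determines the worst cost of not knowing it. We do not claim that the powers of $\ln N$ in Theorem 3.3 are optimal. Our dictionaries come from a duality argument, and we give no efficient algorithm for computing them. Finding one, and treating classes that are not symmetric, are natural next steps.

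## 4. Proofs

The constants $C$ and $c$ may change from line to line. Under (A1) and (A2), the map $(f,h)\mapsto\ell(f-h)=2\ell((f-h)/2)$ is continuous on $\mathcal F^2$. Conditional means of random elements of $\mathcal F$ belong to $\mathcal F$, and Jensen's inequality applies to continuous convex functions on $\mathcal F$. We start with three lemmas.

**Lemma 4.1.** *For all $b>0$ and all $\nu$, $\operatorname{cost}_b(q_{b,\nu})\le2S_b(\nu)$.*

*Proof.* Write $S=S_b(\nu)$. For a probability $\pi$ on $\mathcal F$, put

$$A=\sup_{\|w\|_\nu\le1}\int\exp\big(b\langle w,f\rangle_\nu^2\big)\,d\pi(f)\in[1,\infty).$$

The law $A^{-1}\pi+(1-A^{-1})\delta_0$ satisfies (2.2). Hence $\int\ell^2d\pi\le AS$, and so

$$\sup_\pi\inf_q\int\big(\ell^2-S\Psi_{b,q}\big)\,d\pi\le0.$$

The integral is affine in $\pi$ and in $q$, and it is continuous on the weakly compact set of all $\pi$. By the minimax theorem (T1), for each $\eta>0$ there is a dictionary $q$ such that, on $\mathcal F$,

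$$\ell^2\le S\Psi_{b,q}+\eta\le(S+\eta)\Psi_{b,q}.$$

The infimal cost is therefore at most $S$. $\square$

**Lemma 4.2.** *We have $S_n(\mu)\le C\Sigma_n(\mu)$.*

The proof repeatedly replaces a random function by its conditional mean on the cells of a covering. This moves the function little in the loss, and (2.2) forces its design norm to shrink. The iteration is in the spirit of those used for the duality of entropy numbers (Tomczak-Jaegermann (1987)).

*Proof.* If $f\in\mathcal F_1$, the three points $-f,0,f$ show that $\ell(f)\le\omega_1$. By scaling,

$$\ell(f)\le\sqrt k\,\omega_1\quad\text{for }f\in\mathcal F_k.\tag{4.1}$$

Let $F$ satisfy (2.2) with $b=n$ and $\nu=\mu$. Starting from $G_J=F/2$, we construct $G_{J-1},\dots,G_0$ such that

$$G_j\in\mathcal F_{2^j},\qquad\mathbb E\exp\big(4n\langle w,G_j\rangle_\mu^2\big)\le2\quad\text{for }\|w\|_\mu\le1.\tag{4.2}$$

This holds for $j=J$, because $\mathcal F_{2^J}=\mathcal F$. Suppose it holds for some $j\ge1$, and put $k=2^j$.

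A maximal subset of $\mathcal F_k$ with mutual $\ell$-distances greater than $\omega_k$ has at most $2^k$ points. So $\mathcal F_k$ splits into at most $2^k$ Borel cells, each contained in a closed $\ell$-ball of radius $\omega_k$. For a cell $B$ with $p_B=\mathbb P(G_j\in B)>0$, put $h_B=\mathbb E(G_j\mid G_j\in B)$. Let $H=h_B$ on the event $\{G_j\in B\}$.

By convexity, $H\in\mathcal F_k$ and $\ell(G_j-H)\le2\omega_k$. By Jensen's inequality, $H$ satisfies the exponential bound in (4.2). If $\|h_B\|_\mu>0$, taking $w=h_B/\|h_B\|_\mu$ in that bound gives

$$p_B\exp\big(4n\|h_B\|_\mu^2\big)\le2.$$

Consequently, if $p_B\ge4^{-k}$, then $n\|h_B\|_\mu^2\le(2k+1)(\ln2)/4\le k/2$.

Set $G_{j-1}=H$ on the cells with $p_B\ge4^{-k}$, and $G_{j-1}=0$ on the others. Then (4.2) holds for $j-1$. The discarded cells have total probability at most $2^{-k}$, so (4.1) gives

$$\mathbb E\,\ell(H-G_{j-1})^2\le k2^{-k}\omega_1^2.$$

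Write $e_j=(\mathbb E\,\ell(G_j)^2)^{1/2}$. Minkowski's inequality yields

$$e_j\le e_{j-1}+2\omega_k+(k2^{-k})^{1/2}\omega_1.$$

If $a=1$, then $G_j-H$ and $H$ are orthogonal in mean, while $G_{j-1}$ and $H-G_{j-1}$ are nonzero on disjoint events. In that case,

$$e_j^2\le e_{j-1}^2+4\omega_k^2+k2^{-k}\omega_1^2.$$

Finally, $e_0\le\omega_1$. Summing over $j$ gives $\mathbb E\,\ell(F)^2=4e_J^2\le C\Sigma_n(\mu)$ in both cases. $\square$

**Lemma 4.3.** *Suppose that (A3) holds and $\|f\|_\infty\le M$. Either let $\nu=\mu$ and $\mathbb E'=\mathbb E$, or let $\nu=\mu_N$ and $\mathbb E'=\mathbb E(\cdot\mid\mu_N)$. Let $q$ be a dictionary determined by $\nu$. Then $\mathbb E'Q_q(f)\le12$, and for every $h\in C(\mathcal X)$,*

$$\Psi_{n,q}\Big(\frac{h-f}{2\kappa}\Big)\le\frac{Q_q(h)+Q_q(f)}2.\tag{4.3}$$

*Proof.* Inequality (4.3) follows term by term from the convexity of $x\mapsto e^{x^2}$.

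For a function $\varphi\ge0$ determined by $\nu$, we have

$$\mathbb E'\prod_{i=1}^n\varphi(X_i)\le\Big(\int\varphi\,d\nu\Big)^n.\tag{4.4}$$

For $\nu=\mu$ this is an equality. Given $\mu_N$, the labelled points are a sample without replacement from the $N$ design points, and (4.4) is Maclaurin's inequality (T2).

Fix $w$ in the support of $q$ and write $c_w=\langle w,f\rangle_\nu$. For every real $x$,

$$\exp\big(x\mathbf 1_{\{|x|\le1\}}\big)\le1+x+x^2.$$

Apply this to $x=\pm Y_iw(X_i)/\varsigma_t$ and condition on the design. Then use (4.4) with the nonnegative function $\varphi=1\pm wf/\varsigma_t+v^2w^2/\varsigma_t^2$. We obtain

$$\mathbb E'\exp\big(\pm n(\hat c_t(w)-c_w)/\varsigma_t\big)\le e^t.$$

By Markov's inequality, $\mathbb P'(c_w\notin I_t)\le2e^{-t}$ for $t<n$. Also, $c_w\in I_n$ always.

If $c_w\in I_t\cap\dots\cap I_n$, then $\hat c(w)\in I_t$. Hence $U=n(\hat c(w)-c_w)^2/(16v^2)$ satisfies $U\le n$ and $\mathbb P'(U>t)\le4e^{-t}$ for all integers $t\ge1$. It follows that

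$$\mathbb E'e^{U/2}\le e^{1/2}+4\sum_{t\ge1}e^{(t+1)/2-t}\le12.$$

Averaging over $q$ completes the proof. $\square$

**Proof of Theorem 3.1.** By compactness, there are $f_0,\dots,f_{2^k}\in\mathcal F_k$ with mutual $\ell$-distances at least $\omega_k$. Under Gaussian noise, the Kullback–Leibler divergence between the samples with regression functions $f_i/2$ and $0$ is at most $k/8$. By Fano's lemma (T3), every test between the $f_i/2$ has average error at least

$$1-\frac{k/8+\ln2}{\ln(2^k+1)}\ge1-\frac1{8\ln2}-\frac{\ln2}{\ln3}\ge\frac16.$$

The minimum distance test can fail only if $\ell(\hat f-f_i/2)\ge\omega_k/4$. Thus $R_n(\mu)\ge\omega_k^2/96$ for every $k$.

For the upper bound, let $q=q_{n,\mu}$. By (A1), $(\hat f_1-f)/(2\kappa)\in\mathcal F$. Since $Q_q(\hat f_1)\le2Q_q(f)$, inequality (4.3) gives

$$\ell(\hat f_1-f)^2\le6\kappa^2\operatorname{cost}_n(q)\,Q_q(f).\tag{4.5}$$

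Lemmas 4.1 and 4.3 yield $\mathcal R(\hat f_1,\mu)\le144\kappa^2S_n(\mu)$. The remaining inequalities follow from Lemma 4.2 and (2.1). $\square$

The next lemma compares the empirical and population dictionaries. Using a population weight as a trial solution of an empirical balancing problem is an idea found in Hirshberg and Wager (2021).

**Lemma 4.4.** *Put $\Gamma=1+(n/N)\rho_N^2$. For $0<b\le n$,*

$$\mathbb E\operatorname{cost}_b(q_{b,\mu_N})\le C\,\Gamma\,S_b(\mu).$$

*Proof.* For a fixed $w$ with $\|w\|_\mu\le1$, define

$$B_w=\min_{\|z\|_{\mu_N}\le2}\ \sup_{f\in\mathcal F}\big|\langle w,f\rangle_\mu-\langle z,f\rangle_{\mu_N}\big|.$$

For $t\ge1$, we try $z=w_t=w\mathbf 1_{\{|w|\le\sqrt{N/t}\}}$. Three estimates are needed.

First, $|\langle w-w_t,f\rangle_\mu|\le M\sqrt{t/N}$ for every $f\in\mathcal F$.

Second, the variables $tw_t(X_i)^2/N$ lie in $[0,1]$, and their sum has mean at most $t$. Therefore

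$$\mathbb P(\|w_t\|_{\mu_N}>2)\le e^{(e-1)t-4t}\le e^{-t}.$$

Third, put $Z_t=\sup_{f\in\mathcal F}|\langle w_t,f\rangle_{\mu_N}-\langle w_t,f\rangle_\mu|$. Symmetrization and the definition of $\rho_N$ give

$$\mathbb EZ_t\le\frac{2\rho_N}N\,\mathbb E\Big(\sum_{i\le N}w_t(X_i)^2\Big)^{1/2}\le\frac{2\rho_N}{\sqrt N}.$$

The functions $w_tf$ are bounded by $M\sqrt{N/t}$ and have second moments at most $M^2$. By (T4), $Z_t\le C(\rho_N+\sqrt t)/\sqrt N$ with probability at least $1-e^{-t}$.

Together, these estimates give a constant $C_1\ge2$ such that

$$\mathbb P\big(nB_w^2>C_1(\Gamma+t)\big)\le2e^{-t},\qquad t\ge1.$$

Set $A^2=4C_1\Gamma\ge8$. Then $\mathbb P(2bB_w^2/A^2>(1+t)/2)\le2e^{-t}$, so

$$\mathbb E\exp(2bB_w^2/A^2)\le C.\tag{4.6}$$

Now let $q=q_{b,\mu}$, and let $z_w$ attain $B_w$. For every $f\in\mathcal F$,

$$b\langle w,f/A\rangle_\mu^2\le2bB_w^2/A^2+b\langle z_w/2,f\rangle_{\mu_N}^2.$$

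Since $f/A\in\mathcal F$, Lemma 4.1 gives

$$\ell(f)^2\le2A^2S_b(\mu)\sum_wq(w)\,e^{2bB_w^2/A^2}\exp\big(b\langle z_w/2,f\rangle_{\mu_N}^2\big).$$

With the design fixed, integrate this against any law satisfying (2.2) for $\nu=\mu_N$. As $\|z_w/2\|_{\mu_N}\le1$, we get

$$S_b(\mu_N)\le4A^2S_b(\mu)\sum_wq(w)\,e^{2bB_w^2/A^2}.$$

Apply Lemma 4.1 to $\mu_N$, take expectations and use (4.6). $\square$

**Proof of Theorem 3.2.** Inequality (4.5) holds for $\hat f_2$ with $q=q_{n,\mu_N}$. Condition on $\mu_N$ and apply Lemma 4.3, then Lemma 4.4. This proves the first risk bound. The second follows from Theorem 3.1.

To bound $\rho_N$, fix $x\in\mathcal X^N$ and $\alpha$ with $\sum\alpha_i^2=1$. Let $\operatorname{fat}(t)\le N$ be the shattering dimension, defined in (T5), of the restriction of $\mathcal F$ to $\{x_1,\dots,x_N\}$.

Suppose that $k$ of these points are $t$-shattered by functions $f_\theta$, $\theta\in\{-1,1\}^k$. The function $(f_\theta-f_{-\theta})/2\in\mathcal F$ has signs $\theta$ and absolute values at least $t$ at these points. So the support function of the restriction of $\mathcal F$ to them dominates that of $[-t,t]^k$. Being compact and convex, the restriction contains this cube. Thus $\varepsilon_k\ge t$, and

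$$\operatorname{fat}(t)\le V_N/t^2.$$

The process $f\mapsto\sum\zeta_i\alpha_if(x_i)$ is sub-Gaussian and $\sqrt N$-Lipschitz for the norm of $\mathbb L^2(\sum\alpha_i^2\delta_{x_i})$. Dudley's chaining bound (Ledoux and Talagrand (1991)), stopped at scale $N^{-1/2}$, and (T5) give

$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_i\zeta_i\alpha_if(x_i)\Big|\le C+C\int_{N^{-1/2}}^M\sqrt{\operatorname{fat}(ct)\ln(2M/t)}\,dt.$$

The right side is at most $C+C\sqrt{V_N}(\ln N)^{3/2}$. If $\varepsilon_k=O(k^{-\gamma})$, then $\operatorname{fat}(t)=O(t^{-1/\gamma})$ uniformly in $x$ and $N$. The integral is then bounded when $\gamma>1/2$. $\square$

**Proof of Theorem 3.3.** The upper bound follows from Theorem 3.2. For the lower bound, we let the design depend on the regression function, as in Robins and Ritov (1997). We hide this dependence by Poisson moment matching, as in Wu and Yang (2019).

Let $k\le N$ attain $V_N$. If $k<200$ or $V_N=0$, the claim follows from $\Pi_{n,N}\ge1$ and $\varepsilon_k\le M$. Otherwise put $\varepsilon=\varepsilon_k/2$ and $k'=k-1$. There are distinct points $x_1,\dots,x_k$ and functions $f_\theta\in\mathcal F$, $\theta\in\{-1,1\}^{k'}$, with

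$$f_\theta(x_j)=\varepsilon\theta_j\quad(j\le k'),\qquad f_\theta(x_k)=0.$$

Take $\ell=|\Lambda|$, where $\Lambda(f)=\sum_{j\le k'}f(x_j)/k'$. Put $D=\lceil\log_2(4e^4k)\rceil$ and $\lambda_0=1/(4D^2)$. For $\lambda\in[\lambda_0,1]^{k'}$, consider the design

$$\mu^\lambda=\frac{2N\delta_{x_k}+\sum_{j\le k'}\lambda_j\delta_{x_j}}{2N+\sum_{j\le k'}\lambda_j}.$$

*Step 1: the risk with known design.* We have $\mu^\lambda(\{x_j\})\ge\lambda_0/(3N)$. Set $w(x_j)=1/(k'\mu^\lambda(\{x_j\}))$ for $j\le k'$, and $w(x_k)=0$. The statistic $n^{-1}\sum_{i\le n}Y_iw(X_i)$ is unbiased for $\Lambda(f)$, with variance at most $3v^2N/(n\lambda_0k')$. Project it on the interval $\Lambda(\mathcal F)$, and realize the result as a multiple of a maximizer of $\Lambda$ on $\mathcal F$. This gives

$$R_n(\mu^\lambda)\le\frac{CND^2}{nk}.\tag{4.7}$$

*Step 2: two priors.* Let $P$ be a polynomial of degree at most $D$. By (T6),

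$$\sup_{[0,1]}|P|\le\sup_{[\lambda_0,1]}|P|+\tfrac12\sup_{[0,1]}|P|,$$

so $|P(0)|\le2\sup_{[\lambda_0,1]}|P|$. The Hahn–Banach and Riesz theorems give a signed measure $\eta$ on $[\lambda_0,1]$, with total variation $\|\eta\|\le2$, such that

$$\int d\eta=1,\qquad\int u^r\,d\eta(u)=0\quad(1\le r\le D).$$

Under the priors $\pi_\pm$, draw the $\lambda_j$ independently from $|\eta|/\|\eta\|$ and set $\theta_j=\pm(d\eta/d|\eta|)(\lambda_j)$. Then $\pm\theta_j$ has mean $1/\|\eta\|\ge1/2$. By Chebyshev's inequality,

$$\pi_\pm\big(\pm\Lambda(f_\theta)<\varepsilon/4\big)\le16/k'.\tag{4.8}$$

*Step 3: the priors are hard to distinguish.* Consider the experiment with independent Poisson numbers of labelled observations, of mean $\lambda_j$ at $x_j$ for $j\le k'$ and of mean $2N$ at $x_k$. Under either prior, the data at different points are independent. The data at $x_k$ have the same law under both.

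At a point $x_j$ with $j\le k'$, on the event that the count is $l$, the difference between the two laws is

$$\frac1{\|\eta\|}\Big(\int e^{-u}\frac{u^l}{l!}\,d\eta(u)\Big)\big(\mathcal N(\varepsilon,1)^{\otimes l}-\mathcal N(-\varepsilon,1)^{\otimes l}\big).$$

It vanishes for $l=0$. For $l\ge1$, expand $e^{-u}$ and use the vanishing moments of $\eta$. The total variation distance at $x_j$ is then at most

$$\sum_{\substack{l\ge1,\ i\ge0\\ l+i>D}}\frac1{l!\,i!}\le\sum_{r>D}\frac{2^r}{r!}\le2^{-D}e^4\le\frac1{4k}.$$

The full laws are therefore at distance at most $1/4$. The two error probabilities of any test between them sum to at least $3/4$.

*Step 4: conclusion.* Let $\hat f$ satisfy (3.2), and let $r_*$ be the supremum of its risks over the pairs $(\mu^\lambda,f_\theta)$. The Poisson experiment contains at least $N$ observations, except with probability at most $2/N$. When it does, order them at random, keep the first $N$, and erase the labels after the $n$-th. Given $(\lambda,\theta)$, this is a sample from our model.

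Apply $\hat f$ to this sample and choose between the priors by the sign of $\Lambda(\hat f)$. By (4.8), Step 3 and Markov's inequality,

$$\frac34\le2\Big(\frac{16}{k'}+\frac2N+\frac{16r_*}{\varepsilon^2}\Big).$$

Since $N\ge k\ge200$, we get $r_*\ge\varepsilon^2/64$. On the other hand, (3.2) and (4.7) give $r_*\le CAND^2/(nk)$. Hence

$$A\ge c\,\frac nN\,\frac{V_N}{(\ln N)^2}.$$

Together with $A\ge1$, this proves the lower bound. The last assertion follows because $V_n\le n^{o(1)}$ is equivalent to $k\varepsilon_k^2\le k^{o(1)}$. $\square$

**Proof of Theorem 3.4.** By Lemma 4.3 and Markov's inequality, $\mathbb P(f\notin\mathcal C)\le12Ke^{-T}=\delta$. This event contributes at most the second term of the bound.

If $f\in\mathcal C$, nestedness gives $\hat f_3\in\mathcal C\cap\mathcal F^{(j)}$. Then $u=(\hat f_3-f)/(2\kappa)$ belongs to $\mathcal F^{(j)}$. By Jensen's inequality and (4.3),

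$$\Psi_{n/T,q_j}(u)\le\Psi_{n,q_j}(u)^{1/T}\le e.$$

Thus $\ell(\hat f_3-f)^2\le4e\kappa^2\operatorname{cost}_{n/T}(q_j)$. Lemma 4.4 completes the proof. $\square$

**Proof of Corollary 3.1.** Since $s>(1/p-1/2)_+$, the derivatives $f^{(m)}$ of the members of $\mathcal D(s,p)$ form a compact subset of $\mathbb L^2([0,1])$. Integrating $m$ times from $0$ is a continuous injection into $C([0,1])$, hence a homeomorphism on this subset. This gives (A1) and (A2).

Moreover, $f(x)=\int_0^xf'$ and $\|f'\|_2\le C$. Therefore

$$\rho_N\le C\sup_{x,\alpha}\mathbb E\Big\|\sum_i\zeta_i\alpha_i\mathbf 1_{[0,x_i]}\Big\|_2\le C.$$

Theorem 3.2 gives the first assertion.

For the second, it suffices to prove that, for $b>0$,

$$S_b(\mu)\le Cb^{-2s/(2s+2m+1)}.\tag{4.9}$$

The case $b<1$ is trivial. We may also assume $p\le2$, since $\mathcal D(s,p)\subseteq\mathcal D(s,2)$ otherwise.

Let $F$ satisfy (2.2) with $\nu=\mu$. By integration by parts, the wavelet coefficients of $F^{(m)}$ are

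$$d_{j,k}=(-1)^m\langle\psi_{j,k}^{(m)}/g,F\rangle_\mu,\qquad\text{with }\|\psi_{j,k}^{(m)}/g\|_\mu\le C2^{jm}.$$

So $\mathbb E\exp(d_{j,k}^2/\sigma_j^2)\le2$, where $\sigma_j=C2^{jm}b^{-1/2}$. The scaling coefficients obey the same bound with $j=\tau$. Choose $j_0\ge\tau$ with $2^{j_0}$ of order $b^{1/(2s+2m+1)}$. The scaling coefficients and the levels $j\le j_0$ contribute at most $C2^{-2sj_0}$ to $\mathbb E\,\ell(F)^2$.

For $t>0$ we have $x^2\mathbf 1_{\{|x|>t\}}\le e^{x^2-t^2/2}$. Hence

$$\mathbb Ed_{j,k}^2\le(t\sigma_j)^{2-p}\,\mathbb E|d_{j,k}|^p+2\sigma_j^2e^{-t^2/2}.$$

At level $j=j_0+i$, take $t^2=(4m+4)i$ and sum over $k$. With $\vartheta=s-(2m+1)(1/p-1/2)>0$, we get

$$\sum_k\mathbb Ed_{j,k}^2\le C2^{-2sj_0}\big(\sqrt i\,2^{-p\vartheta i}+2^{-i}\big).$$

Summing over $i\ge1$ proves (4.9).

For the third assertion, note that $1/p(s)$ and $s-1/p(s)$ are nondecreasing in $s$. The classes $\mathcal D(s,p(s))$ therefore decrease as $s$ increases. By Hölder's inequality, $\mathcal D(s,p)\subseteq\mathcal D(s,p(s))$ for $p\ge p(s)$. For $p=p(s)$ we have $\vartheta\ge\min(s_0,1)$, so (4.9) and the bound on $\rho_N$ are uniform in $s\in[s_0,s_1]$.

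Apply Theorem 3.4 to these classes, with $s$ on the grid of mesh $1/\ln n$ starting at $s_0$, and with $\delta=1/n$. Then $T$ is of order $\ln n$. Rounding $s$ down to the grid changes (4.9), for $b=n/T$, by at most a constant factor. $\square$

**Proof of Remark 3.1.** Give the $f(i)$ independent uniform signs. Each point is unobserved with probability $(1-1/n)^n\ge1/4$, so $R_n(\mu)\ge\sum_{i\le n}1/(4i)$.

To bound $\omega_k$, use the coordinates $u_i=f(i)/\sqrt i$. Then $\ell$ is the Euclidean norm, and $\sum_i iu_i^2\le k$ on $\mathcal F_k$. Put $r=\min(n,\lfloor k/4\rfloor)$. The coordinates beyond the $r$-th have norm at most $2$, which suffices if $r=0$.

If $r\ge1$, the first $r$ coordinates lie in an ellipsoid containing the unit ball. By comparison of volumes, the number of its points with mutual distances greater than $2$ is at most

$$\prod_{i\le r}2\sqrt{k/i}\le(4ek/r)^{r/2}\le(16e)^{k/8}\le2^k.$$

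Hence $\omega_k^2\le2^2+4^2=20$. $\square$

## Appendix

We state the published results used in Section 4. The constants are absolute.

**(T1)** (Fan (1953).) Let $\mathcal P$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Q$ be a convex set. If $H:\mathcal P\times\mathcal Q\to\mathbb R$ is affine in each variable and continuous in the first, then $\sup_{\mathcal P}\inf_{\mathcal Q}H=\inf_{\mathcal Q}\sup_{\mathcal P}H$.

**(T2)** (Maclaurin.) For $y_1,\dots,y_N\ge0$, the average of $\prod_{i\in I}y_i$ over all subsets $I$ of size $n$ is at most $(N^{-1}\sum_iy_i)^n$.

**(T3)** (Fano.) Suppose that $H\ge2$ laws all have Kullback–Leibler divergence at most $B$ with respect to one fixed law. Then every test between them has average error at least $1-(B+\ln2)/\ln H$.

**(T4)** (Talagrand's inequality; Bousquet (2002).) Let $\mathcal H$ be separable in uniform norm, with $|h|\le B$ and $\|h\|_\mu\le\sigma$ for all $h\in\mathcal H$. Put $Z=\sup_{\mathcal H}|\int h\,d(\mu_N-\mu)|$. With probability at least $1-e^{-t}$,

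$$Z\le2\,\mathbb EZ+C\big(\sigma\sqrt{t/N}+Bt/N\big).$$

**(T5)** (Mendelson and Vershynin (2003).) A class $\mathcal H$ is said to $t$-shatter $x_1,\dots,x_k$ if there are levels $y_i$ such that, for each $\theta\in\{-1,1\}^k$, some $h\in\mathcal H$ satisfies $\theta_i(h(x_i)-y_i)\ge t$ for all $i$. Let $\operatorname{fat}(t)$ be the largest such $k$. If $\mathcal H$ is a class of functions bounded by $1$ on a finite set, then for every probability $\nu$ and every $0<t<1$, its covering number at radius $t$ in $\mathbb L^2(\nu)$ is at most $(2/t)^{C\operatorname{fat}(ct)}$.

**(T6)** (A. A. Markov.) A polynomial of degree at most $D$ satisfies $\sup_{[0,1]}|P'|\le2D^2\sup_{[0,1]}|P|$.
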